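# Learnable Switching Models with Instantaneous Effects and Exponentially Many Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

The parts of a large temporal system often change their behaviour separately. If each of $D$ variables switches among a few causal mechanisms, there can be exponentially many *regimes*, the causal order can change at every step, and a time series need never visit a regime twice. In this work, we prove that the mechanisms of a sparse system can nevertheless be recovered from one trajectory of length $O(\log D)$, in time polynomial in $D$, even when the hidden switching depends arbitrarily on the past. The result holds for every regular class of mechanisms that is *local*, meaning that a mechanism is determined by the conditional distributions of nearby variables. Examples are saturating neural location-scale models and linear models with non-Gaussian, log-polynomial noise densities. For variables that interact along a line, we prove a gap theorem: every regular class either is learnable from $O(\log D)$ steps or requires $e^{\Omega(D)}$ steps. Linear Gaussian models with equal noise variances, although identifiable, lie on the exponential side.

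## 1 Introduction

Large non-stationary systems rarely change all at once. In a brain recording, a power grid or a market, each component has a few ways of responding to its neighbours and moves between them on its own schedule. When measurements are slow, these responses appear as *instantaneous* effects, whose direction may change as well.

The standard description is a *Markov Switching Model* (MSM) (Hamilton, 1989), in which a hidden regime selects the transition law. Hulsman et al. (2026) give conditions for identifiable regimes under instantaneous effects, exponential family noise and switching that ignores the observations. Their method detects the regimes and then runs causal discovery within each. However, $K$ mechanisms per variable can produce $K^D$ regimes, so a trajectory of realistic length may contain each regime at most once. The mixture is still finite and may still be identifiable, but this does not tell us whether even one edge can be learned.

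We show that mechanisms can be learned without detecting regimes. Given all other variables, a small block of variables follows a mixture with boundedly many components, however many regimes there are. The switching rule and the rest of the system affect only the mixture weights. What matters is whether these components reveal the mechanisms inside the block. When they do not, switching can hide the direction of an edge in the parity of many hidden bits.

Our contributions are as follows.

- We prove that local classes of mechanisms are learnable from $O(\log D)$ steps, with no bound on the number of regimes and no stationarity, persistence or exogeneity of the switching (Sec. 3.1). The estimator runs in polynomial time (Sec. 4).
- We establish locality for nonlinear and non-Gaussian classes. When there are few regimes, we also recover their complete window graphs (Sec. 3.2).
- We characterise logarithmic learnability on the line, and show that the only alternative is exponential sample complexity (Sec. 3.3).

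## 2 Background

Vectors are in **bold**. We observe $\boldsymbol X_1,\dots,\boldsymbol X_T\in\mathbb R^D$, with $D\ge2$, and fix a maximum lag $L\ge1$. The *window* $\boldsymbol X_{t-L:t}$ has $D$ *current* and $DL$ *lagged* coordinates. Positive constants $c,C$ may change between lines. They never depend on $D$, on $T$ or on the failure probability $\delta$.

### 2.1 Structural Causal Models (SCMs)

**Mechanisms.** A *mechanism class* is a family of conditional densities $\exp\lambda_\theta(y,\boldsymbol u,\boldsymbol v)$, $\theta\in\Theta$, of $y\in\mathbb R$ given $\boldsymbol u,\boldsymbol v\in\mathbb R^d$. A *mechanism* $\mu$ for variable $j$ consists of a parameter $\theta$ and a *wiring*. The wiring fills slots of $\boldsymbol u$ with distinct current coordinates other than $j$, and slots of $\boldsymbol v$ with distinct lagged coordinates. These coordinates are the *parents* of $j$. Unused slots are set to zero, so a mechanism may be parentless.

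The log-density $\lambda_\mu$ is a function of the window, and we put

$$
\operatorname{dist}(\mu,\mu')=\|\lambda_\mu-\lambda_{\mu'}\|_{L^2([0,1]^{D(L+1)})}.
$$

For assignments of mechanisms to several variables, the distance is the maximum over the variables.

**Regimes.** A *regime* $a=(\mu_1,\dots,\mu_D)$ assigns a mechanism to every variable so that the instantaneous edges are acyclic. The wirings form its *window graph*. Its transition density is $\exp\Lambda_a$, where $\Lambda_a=\sum_j\lambda_{\mu_j}$.

### 2.2 Switching Models

**Definition 2.1** (Switching System)**.** In a *$(K,\Delta)$-switching system*:

1. Each variable has a fixed, unknown *repertoire* of at most $K$ mechanisms.
2. Across all repertoires, each variable is an instantaneous parent of at most $\Delta$ variables.
3. The observations are adapted to a filtration $(\mathcal F_t)$. The hidden regime $R_t$ uses mechanisms from the repertoires and is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the vector $\boldsymbol X_t$ has density $\exp\Lambda_{R_t}$.
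4. The initial values satisfy $|X_{t,j}|\le D$ for $t\le0$.

The filtration may contain hidden randomness. The definition therefore covers Markov chains, deterministic schedules, feedback from past observations and adaptive adversaries. Switches of different variables may be arbitrarily dependent, and regimes need not share a causal order.

**Definition 2.2** (Recovery)**.** An estimator *$(n,w,\varepsilon)$-recovers* the system if, for every nonempty set $I$ of at most $n$ variables, it returns a list $\mathcal L_I$ of assignments of mechanisms to $I$ such that:

1. every assignment that is active on $I$ for at least $wT$ steps is within $\varepsilon$ of a member of $\mathcal L_I$;
2. every member of $\mathcal L_I$ is within $\varepsilon$ of an assignment that is active on $I$ at some step.

For $n=1$, this means finding every frequently used mechanism and no spurious one. Larger $n$ also reveals which mechanisms act together.

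## 3 Identifiability Theory

### 3.1 Local Identifiability of Mechanisms

We first impose regularity on the mechanism class.

**Assumption 3.1** (Regular Mechanisms)**.** The set $\Theta$ is a finite union of compact boxes in a Euclidean space, and:

- *(a1) Analyticity:* $\lambda$ is jointly real-analytic on an open set containing $\Theta\times\mathbb R^{1+2d}$.
- *(a2) Countably many singularities:* The restriction of each $\lambda_\theta$ to any line in $\mathbb R^{1+2d}$ extends holomorphically to $\mathbb C$ minus a closed countable set.
- *(a3) Contraction:* For some $\rho\in(0,1)$ and $B\ge1$,

$$
\exp\lambda_\theta(y,\boldsymbol u,\boldsymbol v)\le B\exp\Big(-\big(|y|-\rho\|(\boldsymbol u,\boldsymbol v)\|_\infty\big)_+/B\Big).
$$

Condition *(a2)* supplies linear independence. It takes the place of Ass. 3.4 in Hulsman et al. (2026), which confines the differences between regimes to polynomial terms in the current observation. It allows neural networks of any fixed depth. Condition *(a3)* prevents the trajectory from exploding.

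Second, we ask that a mechanism can be read from nearby terms of the log-density. Two regimes induce the same conditional law of a set $J$ of current variables, given the rest of the window, exactly when $\Lambda_a-\Lambda_{a'}$ does not depend on $J$.

**Definition 3.2** (Locality)**.** A class is *local* if for all $\Delta$ and $\varepsilon>0$ there is a radius $r$ with the following property. Take any $D$, any variable $j$, and any two regimes $a,a'$ with at most $\Delta$ instantaneous children per variable. Let $J$ consist of the current variables within $r$ steps of $j$ along instantaneous edges of $a$, ignoring directions. Then

$$
\Lambda_a-\Lambda_{a'}\text{ does not depend on }J
\quad\Longrightarrow\quad
\operatorname{dist}(\mu_j,\mu'_j)\le\varepsilon. \tag{1}
$$

The class is *exactly local* if $r$ can be chosen independently of $\varepsilon$.

Locality concerns pairs of single regimes and involves no mixtures. Our first main result, proved in App. B.2, shows that it suffices for learning under arbitrary switching.

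**Theorem 3.3** (Recovery from a Logarithmic Trajectory)**.** *Consider a local class satisfying Ass. 3.1, and fix $K,\Delta,n$ and $w,\varepsilon\in(0,1]$. There are a constant $C$ and an estimator with running time $TD^C$ that $(n,w,\varepsilon)$-recovers every $(K,\Delta)$-switching system with probability at least $1-\delta$, provided that*

$$
T\ge C\log(D/\delta).
$$

*If the class is exactly local, then $T\ge C\varepsilon^{-C}\log(D/\delta)$ steps and time $T(D/\varepsilon)^C$ suffice, with $C$ independent of $\varepsilon$.*

Running times count real arithmetic operations and evaluations of $\lambda_\theta$, $\exp$ and $\operatorname{dist}$. The factor $\log D$ is needed even without switching. If $D$ independent variables each follow one of two overlapping densities, then each is misclassified with probability at least $e^{-CT}$ under a uniform prior.

### 3.2 Identifiability of Causal Structures

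We verify the hypotheses for structural equations of the form

$$
Y\leftarrow\boldsymbol\eta_\theta\cdot\boldsymbol u+\boldsymbol\zeta_\theta\cdot\boldsymbol v+g_\theta(\boldsymbol u,\boldsymbol v)+e^{s_\theta(\boldsymbol u,\boldsymbol v)}\,W,
\qquad \|\boldsymbol\eta_\theta\|_1+\|\boldsymbol\zeta_\theta\|_1\le\rho<1. \tag{2}
$$

Here $g_\theta,s_\theta$ are uniformly bounded neural networks of fixed architecture. Their activations are meromorphic without real poles, such as tanh, sigmoid or GELU. A final tanh layer ensures boundedness. The noise $W$ has log-density $\ell_\theta$, a polynomial of fixed even degree with negative leading coefficient. The parameter $\theta$ collects the weights and free coefficients and ranges over a finite union of compact boxes.

**Proposition 3.4** (Local Classes)**.** *Every class of the form (2) satisfies Ass. 3.1. It is exactly local, with $r=0$, in each of the following cases:*

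- *(b1) Saturating instantaneous effects: $\boldsymbol\eta_\theta=0$.*
- *(b2) Linear non-Gaussian instantaneous effects: $g_\theta,s_\theta$ do not depend on $\boldsymbol u$, and $\ell_\theta=\ell$ is a fixed polynomial of degree at least four.*

The proof is in App. B.3. Case *(b1)* covers additive and heteroskedastic models, with Gaussian noise or with unknown noise laws that differ between mechanisms.

To pass from mechanisms to graphs, define the *strength* of a coordinate $x$ in $\mu$ as $\|\lambda_\mu-\int_0^1\lambda_\mu\,dx\|_{L^2}$. Apart from the variable itself, only parents have nonzero strength. Strength is $1$-Lipschitz in $\operatorname{dist}$, because it is the norm of an orthogonal projection. If all edges have strength above $2\varepsilon$, thresholding at $\varepsilon$ therefore gives the exact parent sets of the recovered mechanisms.

With a few global regimes, as in classical MSMs, the lists can be assembled (App. B.4).

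**Corollary 3.5** (Complete Regimes)**.** *In Thm. 3.3, take $n=K+1$. Suppose that at most $K$ regimes occur, each for at least $wT$ steps. Whenever recovery succeeds, one can compute in polynomial time a list of assignments to all $D$ variables such that each regime is within $7\varepsilon$ of a member, and each member is within $7\varepsilon$ of a regime. If all edges have strength above $14\varepsilon$, this yields exactly the set of window graphs.*

### 3.3 A Gap between Logarithmic and Exponential Lengths

A regime or system is *$\omega$-banded* if every parent of variable $j$, current or lagged, has index within $\omega\ge1$ of $j$. A class is *local on the line* if for all $\omega$ and $\varepsilon>0$ there is an $r$ such that (1) holds for all pairs of $\omega$-banded regimes with $J=\{i:|i-j|\le r\}$. Every local class is local on the line.

Our second main result shows that this condition is necessary, and that its failure has an exponential cost. The proof is in App. B.5.

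**Theorem 3.6** (Gap Theorem)**.** *Consider any class satisfying Ass. 3.1.*

1. *If it is local on the line, then the first conclusion of Thm. 3.3 holds for $\omega$-banded systems, for every fixed $\omega$.*
2. *Otherwise, there are $\omega,\varepsilon,c>0$ such that, for all large $D$, there are two $\omega$-banded systems with the following properties. Both have $K=4$ and i.i.d. regimes independent of the noise. Some variable never switches, and its mechanisms in the two systems are more than $2\varepsilon$ apart. Yet the two laws of $\boldsymbol X_{1:T}$ have total variation distance at most $Te^{-cD}$.*

*In the second case, $(1,1,\varepsilon)$-recovery with probability $2/3$ requires $T\ge e^{cD}/3$.*

**Corollary 3.7** (Linear Gaussian Models)**.** *Consider linear Gaussian mechanisms with unit noise variance, edge weight $1/2$ and at most one parent. Under i.i.d. switching with $K=4$, orienting an edge can require $e^{\Omega(D)}$ steps, even if that edge has the same direction at all times.*

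This model is identifiable. Finite Gaussian mixtures are identifiable (Yakowitz & Spragins, 1968), and so is the graph of each equal-variance component (Peters & Bühlmann, 2014). Thus two identifiable classes of the same sparsity can have sample complexities $O(\log D)$ and $e^{\Omega(D)}$.

## 4 Estimation Method

Take $r$ from Def. 3.2 for accuracy $\varepsilon/4$, and set

$$
n_1=n(1+Kd+\Delta)^r,\quad n_2=n_1(1+\Delta),\quad K_0=K^{n_2},\quad n_3=K_0n_2(1+2d).
$$

The estimator also uses an integer $M$, constants $C_0,C_1$ and a mesh $h$ with $1/h\in\mathbb N$. These are chosen in App. B.2.

**Histograms.** Let $J$ be a set of at most $n_1$ current coordinates, and $S$ a disjoint set of at most $2n_3$ window coordinates. Write $\boldsymbol y_t$ and $\boldsymbol z_t$ for their values at time $t$. Divide $\mathcal Z=[-M,M]^S$ into cubes $P$, and $[0,1]^J$ into cubes $Q$, all of side $h$. Compute

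$$
\widehat p(P,Q)=\frac{\#\{L<t\le T:\boldsymbol z_t\in P,\ \boldsymbol y_t\in Q\}}{Th^{|S|+|J|}}.
$$

**Candidates.** A *patch* $b$ on $J$ assigns mechanisms to at most $n_2$ variables, including all of $J$. It must be acyclic, with at most $\Delta$ instantaneous children per variable. Let $\Lambda_b$ be the sum of its log-densities.

A *candidate* for $I$ is a set $J\supseteq I$, with $|J|\le n_1$, together with a nonempty list of at most $K_0$ patches on $J$. All parameters come from a fixed $h$-net of $\Theta$. In each patch, every variable within $r$ instantaneous steps of $I$ must belong to $J$.

**Testing.** We *accept* a candidate if the following holds for every $S$ that contains the coordinates of its patches outside $J$, and for every cube $P$. There are weights $\beta_b\in[0,C_0]$ such that

$$
\Big|\widehat p(P,Q)-\sum_b\beta_b\exp\Lambda_b(\text{centre of }P\times Q)\Big|\le C_1h
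\qquad\text{for all }Q. \tag{3}
$$

This is a linear feasibility problem with boundedly many unknowns. The weights are free in each cube $P$, so no model of the switching is fitted.

**Output.** The list $\mathcal L_I$ contains each assignment to $I$, with parameters in the net, such that *every* accepted candidate has a patch within $3\varepsilon/4$ of it on $I$.

There are at most $(D/h)^C$ histogram cells, candidates and tests. The total running time is $T(D/h)^C$.

## 5 Related Work

**Identifiability in MSMs.** Balsells-Rodas et al. (2024; 2026a) establish identifiability for analytic Gaussian transitions, building on Yakowitz & Spragins (1968). Balsells-Rodas et al. (2025; 2026b) allow switches to depend on observations. The former work also gives each variable its own state, as do factorial hidden Markov models (Ghahramani & Jordan, 1997). Rahmani & Frossard (2025) treat instantaneous effects with persistent regimes. Our starting point is Hulsman et al. (2026), who combine instantaneous effects with unrestricted exogenous regime dynamics. These identifiability results concern the exact distribution and give no bound on the required trajectory length.

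**Learning Switching Systems and Mixtures.** Hojjatinia et al. (2018) estimate switched linear autoregressions with a bounded number of modes. Wang & Tyagi (2026) study single trajectories of nonlinear systems with i.i.d. modes. Gaussian mixtures with a fixed number of components are learnable in polynomial time (Belkin & Sinha, 2010; Moitra & Valiant, 2010), and exponential dependence on that number is unavoidable in general. We know of no earlier finite-sample guarantee for instantaneous causal mechanisms under exponentially many hidden regimes.

**Techniques.** Working with full conditionals goes back to Besag (1974). Bresler et al. (2013) search over small neighbourhoods to learn a single Markov random field from $O(\log D)$ samples. Belkin & Sinha (2010) use real algebraic geometry to turn identifiability into polynomial rates, and Fefferman (1994) uses complex singularities to identify neural networks. Case *(b2)* is a local form of the argument behind LiNGAM (Shimizu et al., 2006). Our lower bound borrows the twisted copies of Cai et al. (1992) and the use of parity in hidden-state models (Mossel & Roch, 2006). Its Gaussian instance rests on time reversibility (Weiss, 1975).

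## 6 Conclusion

For sparse systems with local mechanisms, learning does not depend on the number of regimes or on their dynamics. On the line, locality separates logarithmic from exponential sample complexity. Ordinary identifiability does not detect this separation.

Several limitations remain. The constants come from compactness and the Łojasiewicz inequality and are not explicit. The estimator is an exhaustive search, and we make no empirical claims for it. Ass. 3.1 excludes ReLU networks and Gamma or Laplace noise. We recover mechanisms and their combinations, but not the regime at each step, which is impossible in general when mechanisms overlap. Finally, on general sparse graphs we prove that locality is sufficient and that locality on the line is necessary. The exact criterion between these two conditions is open.

## A Background Theory

We use three published results. The first is the punctured-disc form of Borel's theorem on sums of exponentials. In the other two, $\mathcal K$ is a finite union of compact boxes.

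**Lemma A.1** (Fujimoto, 1972)**.** *Suppose a holomorphic map from a punctured disc to $\mathbb P^N(\mathbb C)$ omits $N+2$ hyperplanes in general position, and its image lies in no hyperplane. Then it extends holomorphically across the puncture.*

**Lemma A.2** (Łojasiewicz Inequality; Thm. 6.4 in Bierstone & Milman, 1988)**.** *Let $F,G$ be real-analytic near $\mathcal K$. If $G$ vanishes at every zero of $F$ in $\mathcal K$, then $|G|^N\le C|F|$ on $\mathcal K$ for some $N,C>0$.*

**Lemma A.3** (Frisch, 1967)**.** *The ring of germs of real-analytic functions along $\mathcal K$ is Noetherian.*

## B Proofs for Identifiability Theory

### B.1 Linear Independence and Two Estimates

Call a real-analytic function on $\mathbb R^m$ *tame* if its restriction to every line has the extension property in *(a2)*. Tameness is preserved by taking sums and by fixing coordinates.

**Lemma B.1** (Linear Independence)**.** *The exponentials of finitely many tame functions are linearly independent if no two of the functions differ by a constant.*

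*Proof:* By analyticity, some line keeps all pairwise differences nonconstant. Restrict to this line, and suppose that $\sum_{i=0}^{N+1}c_ie^{q_i}=0$ is a minimal relation over $\mathbb C$. Then $N\ge1$, since a two-term relation gives a constant difference. The complement of a closed countable set is connected, so the relation persists under continuation.

Let $E$ be the set of points of the Riemann sphere to which some $q_i-q_0$ does not extend holomorphically. It is closed and countable. If it is nonempty, it has an isolated point $p$ by Baire's theorem.

On a punctured disc about $p$, consider the map $[1:e^{q_1-q_0}:\dots:e^{q_N-q_0}]$. It omits the $N+1$ coordinate hyperplanes and the hyperplane $\sum_{i\le N}c_iz_i=0$. These are in general position because all $c_i\neq0$. By minimality and the identity theorem, the image lies in no hyperplane. Lem. A.1 and the relation show that every $e^{q_i-q_0}$ is meromorphic at $p$.

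Its order at $p$ is the residue of $(q_i-q_0)'$, which is zero because $q_i-q_0$ is single-valued. Hence every $q_i-q_0$ extends to $p$, a contradiction. Therefore $E$ is empty. The differences are then holomorphic on the sphere and thus constant, again a contradiction. $\blacksquare$

**Lemma B.2** (Uniformly Small Sublevel Sets)**.** *Let $G(\vartheta,\boldsymbol z)$ be real-analytic near $\mathcal K\times\mathbb R^S$, and let $\mathcal Z=[-M,M]^S$. There is a real-analytic $H\ge0$ such that, for $\vartheta\in\mathcal K$:*

1. *If $H(\vartheta,\boldsymbol z)=0$ for some $\boldsymbol z\in\mathcal Z$, then $G(\vartheta,\cdot)\equiv0$.*
2. *If $H(\vartheta,\cdot)\ge\gamma^2$ on $\mathcal Z$, with $0<\gamma\le1$, then for every $\kappa>0$ the set $\{\boldsymbol z\in\mathcal Z:|G(\vartheta,\boldsymbol z)|\le c\gamma^C\}$ has measure less than $\kappa$. Here $c,C$ may depend on $\kappa$, but not on $\vartheta$ or $\gamma$.*

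*Proof:* By Lem. A.3, the ideal generated by all $\boldsymbol z$-derivatives of $G$ along $\mathcal K\times\mathcal Z$ is generated by those of order at most some $k$. Let $H$ be the sum of their squares, including $G^2$. At a zero of $H$ all derivatives vanish, which proves the first claim.

For the second, divide $\mathcal Z$ into cubes of side $\tau\in[c_1\gamma/2,c_1\gamma]$, with $c_1\le1$. After rescaling one of them to the unit cube, Taylor's theorem gives $G=\pi+O(\tau^{k+1})$. Here $\pi$ is a polynomial of degree at most $k$ with coefficient norm $\|\pi\|\ge\gamma\tau^k/k!$.

Nonzero polynomials have null zero sets. By compactness of the unit sphere of polynomials, there is a $c_2>0$ such that $|\pi|>2c_2\|\pi\|$ outside a fraction less than $\kappa/\operatorname{vol}\mathcal Z$ of the cube. Choose $c_1$ so small that the Taylor remainder is at most $c_2\gamma\tau^k/k!$. Outside that fraction, $|G|>c_2\gamma\tau^k/k!\ge c\gamma^{k+1}$. $\blacksquare$

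**Lemma B.3** (Sums of Discounted Maxima)**.** *Let $\xi_p\ge0$ be independent, with $\mathbb Ee^{\xi_p}\le3B$, and fix an integer $\Gamma\ge1$. For $1\le i\le N$ and $k\ge0$, let $A_{i,k}$ be the maximum of the $\xi_p$ over a deterministic set of at most $\Gamma^k$ indices, or zero if the set is empty. Suppose the sets for $(i,k)$ and $(i',k)$ are disjoint whenever $|i-i'|>\Gamma k$. Then, for some $C=C(\rho,B,\Gamma)$,*

$$
\mathbb P\Big(\sum_{i,k}\rho^kA_{i,k}>CN\Big)\le e^{-N}.
$$

*Proof:* For fixed $k$, the variables $A_{i,k}$ within one residue class of $i$ modulo $\Gamma k+1$ are independent. Put $\chi^{-1}=\sum_k\rho^k(\Gamma k+1)$. Hölder's inequality, with weight $\chi\rho^k$ for each of these classes, gives

$$
\mathbb E\exp\Big(\chi\sum_{i,k}\rho^kA_{i,k}\Big)\le\prod_k(3B\Gamma^k)^{N\chi\rho^k}\le e^{CN}.
$$

Markov's inequality concludes. $\blacksquare$

To apply this lemma, let $U_{t,j}$ be the conditional distribution function of the active mechanism, evaluated at $X_{t,j}$. The $U_{t,j}$ are independent and uniform. Put $\xi_{t,j}=\frac12\log\big(B^2/\min(U_{t,j},1-U_{t,j})\big)$. Then $\mathbb Ee^{\xi_{t,j}}\le3B$, and integrating the tails in *(a3)* gives

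$$
|X_{t,j}|\le\rho\max_{X\text{ an active parent of }X_{t,j}}|X|+2B\xi_{t,j}. \tag{4}
$$

### B.2 Recovery from a Logarithmic Trajectory

We prove Thm. 3.3 for the estimator of Sec. 4.

*Proof strategy:*

- Each histogram is close to a short mixture of true patches, so a true candidate is accepted.
- A frequent patch has substantial weight on a set of substantial volume, whatever the switching rule.
- Linear independence forces every accepted candidate to contain a similar patch, and locality transfers this similarity to the mechanisms.

*Proof:* Each function below involves boundedly many coordinates and patches. Up to renaming coordinates, there are finitely many wirings. Constants obtained for each wiring can therefore be chosen uniformly in $D$. They do not depend on $h$.

**Step 1: A good event.** Iterate (4) along a largest parent. The path ends at a parentless variable or at an initial value, and reaching an initial value takes at least $t/L$ steps. Thus

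$$
|X_{t,j}|\le\rho^{t/L}D+2B\sum_k\rho^kA_{t,k}.
$$

Here $A_{t,k}$ is the maximum of $\xi$ over the endpoints, at positive times, of all backward paths of length $k$ from $(t,j)$ allowed by the repertoires. There are at most $(2dK)^k$ endpoints, at times in $[t-kL,t]$. Lem. B.3 applies with $N=T$.

With probability at least $1-De^{-T}$, each variable therefore exceeds $M$ in absolute value at no more than $C\log D+CT/(M-1)$ times. For a large constant $M$ and $T\ge C\log(D/\delta)$, we obtain:

**(E1)** Each variable leaves $[-M,M]$ at no more than $wT/(8n_3K_0)$ times.

Next, reveal the variables chronologically, and in a causal order within each step. Each has conditional density at most $B$. Hence $\mathbb P(\boldsymbol z_t\in P\mid\mathcal F_{t-L-1})\le(Bh)^{|S|}$ for $t>L$. The Azuma–Hoeffding inequality, applied to each residue class of $t$ modulo $L+1$, gives:

**(E2)** For all $S$ and $P$, at most $2T(Bh)^{|S|}$ times $t>L$ have $\boldsymbol z_t\in P$.

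Finally, let $\mathcal H_t$ be generated by $\mathcal F_{t-1}$ and the current variables outside $J$. Since $\mathcal F_{t-1}\subseteq\mathcal H_t\subseteq\mathcal F_t$, the same inequality gives:

**(E3)** For all $J,S,P,Q$,

$$
\Big|\sum_{t>L}\mathbf 1\{\boldsymbol z_t\in P\}\big(\mathbf 1\{\boldsymbol y_t\in Q\}-\mathbb P(\boldsymbol y_t\in Q\mid\mathcal H_t)\big)\Big|\le Th^{|S|+|J|+1}.
$$

A union bound over $(D/h)^C$ choices shows that (E1)–(E3) hold with probability at least $1-\delta$ when

$$
T\ge Ch^{-C}\log(D/\delta). \tag{5}
$$

We work on this event from now on.

**Step 2: Histograms are short mixtures.** Fix any $J$ with $|J|\le n_1$. Let $J^+$ consist of $J$ and all its possible instantaneous children, so $|J^+|\le n_2$. The *true patches* on $J$ are the restrictions of $R_1,\dots,R_T$ to $J^+$. There are at most $K_0$ of them, and together they involve at most $n_3$ coordinates.

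Let $S$ contain their coordinates outside $J$. When patch $a$ is active, the density of $\boldsymbol y_t$ given $\mathcal H_t$ is

$$
e^{\Lambda_a(\boldsymbol z_t,\boldsymbol y)}/Z_a(\boldsymbol z_t),\qquad Z_a(\boldsymbol z)=\int_{\mathbb R^J}e^{\Lambda_a(\boldsymbol z,\boldsymbol y)}\,d\boldsymbol y,
$$

because no other factor involves $J$. By compactness, $Z_a\ge c$ on $\mathcal Z$. Also $Z_a\le B^{n_2}$: bound the factors of $J^+\setminus J$ by $B$ and integrate the rest in reverse causal order.

Define

$$
\alpha_a(P)=\frac1{Th^{|S|}}\sum_{t>L:\ \boldsymbol z_t\in P,\ a\text{ active}}\frac1{Z_a(\boldsymbol z_t)}.
$$

By (E2), these weights lie in $[0,C_0]$ for a suitable constant $C_0$. The functions $e^{\Lambda_a}$ are uniformly Lipschitz on $\mathcal Z\times[0,1]^J$. Hence (E3) yields

$$
\Big|\widehat p(P,Q)-\sum_a\alpha_a(P)e^{\Lambda_a(\boldsymbol z,\boldsymbol y)}\Big|\le Ch
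\qquad\text{for }(\boldsymbol z,\boldsymbol y)\in P\times Q. \tag{6}
$$

Given $I$, take $J$ to be its $r$-neighbourhood in the undirected graph of all possible instantaneous edges. This graph has degree at most $Kd+\Delta$, so $|J|\le n_1$. Round the parameters of the true patches to the net. This gives a candidate, and changes (6) by at most $Ch$. For a suitable constant $C_1$, this *true candidate* satisfies (3) and is accepted.

**Step 3: Accepted candidates contain all frequent assignments.** Consider any accepted candidate, with block $J$ and patches $b$. Let $S$ consist of the coordinates outside $J$ of its patches and of the true patches on $J$. Then $|S|\le2n_3$.

Suppose an assignment on $I$ is active for at least $wT$ steps. Some true patch $a^*$ extending it is active for at least $wT/K_0$ steps. By (E1) and (5), at least $wT/(2K_0)$ of these steps have $t>L$ and $\boldsymbol z_t\in\mathcal Z$. Regarding $\alpha_{a^*}$ as a step function on $\mathcal Z$, we obtain

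$$
\int_{\mathcal Z}\alpha_{a^*}\ge\frac{w}{2K_0B^{n_2}},\qquad 0\le\alpha_{a^*}\le C_0.
$$

Hence, for a constant $\kappa>0$, the set $\mathcal Z^*=\{\alpha_{a^*}\ge\kappa\}$ has measure at least $\kappa$.

Let $\vartheta$ collect the parameters of both lists of patches, and define the real-analytic functions

$$
F(\vartheta,\alpha,\beta,\boldsymbol z)=\int_{[0,1]^J}\Big(\sum_a\alpha_ae^{\Lambda_a}-\sum_b\beta_be^{\Lambda_b}\Big)^2d\boldsymbol y,
$$

$$
G_b(\vartheta,\boldsymbol z)=\int_{[0,1]^J}\|\nabla_{\boldsymbol y}(\Lambda_{a^*}-\Lambda_b)\|^2\,d\boldsymbol y.
$$

Suppose $F=0$ at a point with nonnegative weights. The relation then holds for all $\boldsymbol y$ by analyticity. Group the log-densities that differ by a constant in $\boldsymbol y$. By Lem. B.1, each group cancels separately. If $\alpha_{a^*}>0$, its group must contain some $\Lambda_b$, since all $\alpha_a\ge0$. Thus $\alpha_{a^*}\prod_bG_b$ vanishes wherever $F$ does. Lem. A.2 gives

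$$
\Big(\alpha_{a^*}\prod_bG_b\Big)^N\le CF
$$

for all parameters, all weights in $[0,C_0]$ and all $\boldsymbol z\in\mathcal Z$.

For the actual weights, (3) and (6) give $F\le Ch^2$ at every $\boldsymbol z\in\mathcal Z$. Therefore $\min_bG_b\le Ch^c$ on $\mathcal Z^*$, and some patch $b$ satisfies

$$
\operatorname{vol}\{\boldsymbol z\in\mathcal Z:G_b(\vartheta,\boldsymbol z)\le Ch^c\}\ge\kappa/K_0. \tag{7}
$$

We show that this $b$ is within $\varepsilon/2$ of $a^*$ on $I$ when $h$ is small. Let $H$ be the function that Lem. B.2 associates with $G_b$. At a zero of $H$, we have $G_b(\vartheta,\cdot)\equiv0$, so $\Lambda_{a^*}-\Lambda_b$ does not depend on $J$.

Complete both patches to regimes by giving parentless mechanisms to the remaining variables. This adds no edge and no term involving $J$. Since $J$ contains the $r$-neighbourhood of $I$ in $b$, locality shows that the patches are within $\varepsilon/4$ on $I$.

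Thus $H$ has no zero on the compact set where $\boldsymbol z\in\mathcal Z$ and the distance on $I$ is at least $\varepsilon/2$. On that set, $H\ge\gamma^2$ for some $\gamma\in(0,1]$. If the actual distance were at least $\varepsilon/2$, then Lem. B.2 would contradict (7) whenever

$$
h\le c\gamma^C. \tag{8}
$$

**Step 4: The output.** Choose $h$ satisfying (8) and small enough that rounding moves each mechanism by at most $\varepsilon/4$. By Step 3, the rounding of a frequent assignment is within $3\varepsilon/4$ of a patch of every accepted candidate. It therefore belongs to $\mathcal L_I$. Conversely, every member of $\mathcal L_I$ is within $3\varepsilon/4$ of a patch of the true candidate, hence within $\varepsilon$ of an assignment that occurred. Since $h$ does not depend on $D$, (5) proves the first assertion.

If the class is exactly local, then $r$ and all constants except $\gamma$ are independent of $\varepsilon$. Moreover, the analytic function $\sum_{j\in I}\operatorname{dist}(\mu_j^{a^*},\mu_j^b)^2$ vanishes wherever $H$ does. Lem. A.2 lets us take $\gamma=c\varepsilon^C$, and hence $h\ge c\varepsilon^C$. This proves the second assertion. $\blacksquare$

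### B.3 Local Classes

*Proof of Prop. 3.4:* Write $f=\boldsymbol\eta\cdot\boldsymbol u+\boldsymbol\zeta\cdot\boldsymbol v+g$, so that $\lambda_\theta=\ell_\theta((y-f)e^{-s})-s$. The normalising constant of $\ell_\theta$ is analytic while the leading coefficient is negative, which gives *(a1)*.

For *(a2)*, suppose a nonconstant function is holomorphic off a closed countable set $E$. The preimage of the poles of a meromorphic activation is closed and discrete in $\mathbb C\setminus E$. Its union with $E$ is again closed and countable. Induction over the layers proves *(a2)*.

Condition *(a3)* follows from $e^{\ell_\theta(x)}\le Ce^{-|x|}$, $|s|\le C$ and $|f|\le\rho\|(\boldsymbol u,\boldsymbol v)\|_\infty+C$.

Now suppose that $\Lambda_a-\Lambda_{a'}$ does not depend on the current coordinate $x_j$.

*(b1)* Fix all other coordinates. In either regime, the log-density of variable $j$ is a polynomial in $x_j$. Every other term is bounded in $x_j$, because $x_j$ enters it only through $g$ and $s$. Hence $\lambda_{\mu_j}-\lambda_{\mu'_j}$ is a bounded polynomial in $x_j$, and so is constant. Both densities integrate to one, so the constant is zero.

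*(b2)* Fix the lagged coordinates. Let $\boldsymbol\nu_i\cdot\boldsymbol x$ be $x_i$ minus the linear contribution of its instantaneous parents. By acyclicity, the vectors $\boldsymbol\nu_i$ are linearly independent. We have

$$
\partial_j\Lambda_a=\sum_{i:\,\nu_{ij}\ne0}\nu_{ij}\,\psi_i(\boldsymbol\nu_i\cdot\boldsymbol x),
\qquad \psi_i(x)=e^{-s_i}\ell'\big((x-m_i)e^{-s_i}\big),
$$

where $m_i$ and $s_i$ are the location and log-scale determined by the lags.

The Hessian of $\partial_j\Lambda_a$ is $\sum_i\nu_{ij}\psi_i''(\boldsymbol\nu_i\cdot\boldsymbol x)\boldsymbol\nu_i\boldsymbol\nu_i^\top$. The arguments vary independently, and each $\psi_i''$ is nonconstant. These Hessians therefore span the same space as the matrices $\boldsymbol\nu_i\boldsymbol\nu_i^\top$ with $\nu_{ij}\neq0$. By linear independence, the only rank-one matrices in this space are multiples of these generators. So $\partial_j\Lambda_a$ determines their lines $\mathbb R\boldsymbol\nu_i$.

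The vector $\boldsymbol\nu_i$ has entry $1$ at $i$ and entries of modulus less than $1$ elsewhere. Its line thus determines both $i$ and $\boldsymbol\nu_i$. Both regimes therefore have the same vectors in the sum, including $\boldsymbol\nu_j$. Varying $\boldsymbol\nu_j\cdot\boldsymbol x$ alone shows that their polynomials $\psi_j$ differ by a constant. Since $\deg\psi_j\ge3$, its two leading coefficients determine $s_j$ and $m_j$. This holds for all lagged values, so $\lambda_{\mu_j}=\lambda_{\mu'_j}$. $\blacksquare$

### B.4 Complete Regimes

*Proof of Cor. 3.5:* For each $I$ with $|I|\le K$ and each $u\in\mathcal L_I$, attempt the following extension. For every variable $j$, choose a member of $\mathcal L_{I\cup\{j\}}$ within $2\varepsilon$ of $u$ on $I$, and take its mechanism for $j$. Keep the resulting assignment if, on every set $I'$ of at most $K$ variables, it is within $6\varepsilon$ of a member of $\mathcal L_{I'}$. This takes polynomial time.

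Fix an occurring regime $a$. Let $I$ contain, for each occurring regime more than $4\varepsilon$ from $a$, one variable witnessing that distance. If there is no such regime, let $I$ be any singleton. Take $u\in\mathcal L_I$ within $\varepsilon$ of $a$. The extension is possible, since every list approximates $a$.

Each chosen member is within $\varepsilon$ of some occurring regime. That regime is within $4\varepsilon$ of $a$ on $I$, and hence everywhere. The extension is therefore within $5\varepsilon$ of $a$ and is kept.

Conversely, a kept assignment is within $7\varepsilon$ of some occurring regime on every set of at most $K$ variables. If it were more than $7\varepsilon$ from each of them, one witness per regime would contradict this. Thresholding strengths at $7\varepsilon$ gives the graphs. $\blacksquare$

### B.5 The Gap Theorem

*Proof of Thm. 3.6:* For the first part, set $\Delta=2\omega$ and $n_1=n(2r+1)$. Use only $\omega$-banded patches, and let the block $J$ consist of all indices within $r$ of $I$. The proof in App. B.2 then applies, with locality on the line used in Step 3.

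For the second part, there are $\omega$ and $\varepsilon>0$ with the following property. For every $r$, there are $\omega$-banded regimes $a,a'$ and a variable $j$ such that $\operatorname{dist}(\mu_j,\mu'_j)>2\varepsilon$, while $\Lambda_a-\Lambda_{a'}$ depends on no current coordinate $x_i$ with $|i-j|\le r$.

Make the variables with $|i-j|>r+\omega$ parentless, and discard those with $|i-j|>r+2\omega$. This preserves the property. After padding with parentless variables, there are $N=2r+4\omega+1$ positions.

**Step 1: Layers.** Put $m=\lfloor r/(2\omega)\rfloor$. For $0\le k<m$, let

$$
V_k=\{i:2\omega k\le|i-j|<2\omega(k+1)\},
$$

and let $V_m$ contain the remaining positions. The current coordinates of any one mechanism lie in at most two adjacent layers. For $1\le k\le m$, let $\phi_k$ be the sum of the terms of $\Lambda_a$ whose innermost current coordinate lies in $V_{k-1}$. Suppressing lagged coordinates,

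$$
\Lambda_a=\sum_{k=1}^m\phi_k(\boldsymbol x_{V_{k-1}},\boldsymbol x_{V_k})+\phi(\boldsymbol x_{V_m}),\qquad
\Lambda_{a'}=\sum_{k=1}^m\phi_k(\boldsymbol x_{V_{k-1}},\boldsymbol x_{V_k})+\tilde\phi(\boldsymbol x_{V_m}). \tag{9}
$$

The same $\phi_k$ can be used in both expressions because $\Lambda_a-\Lambda_{a'}$ depends on no current coordinate outside $V_m$.

**Step 2: Twisted copies.** At each position $i$, place two variables $x_i^0,x_i^1$ and one parentless auxiliary variable. Redirect every lagged input at position $i$ to the same lag of that auxiliary variable. Set all initial values to zero.

Given bits $\boldsymbol b\in\{0,1\}^m$, define $\sigma_m=0$ and $\sigma_{k-1}=\sigma_k+b_k\bmod2$. The regime indexed by $\boldsymbol b$ runs $a$ on the variables $x_i^{\sigma_k}$, $i\in V_k$, and runs $a'$ on the other copies. It is a relabelling of two disjoint acyclic models, so it is acyclic. Ordered by position, it is $(3\omega+2)$-banded.

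A variable's parents cross at most one layer boundary. Its mechanism is determined by the bit at that boundary and by whether it follows $a$ or $a'$. Hence $K=4$ suffices.

The first system draws $\boldsymbol b$ independently at each step, uniformly among strings of even parity. The second uses odd parity. The instantaneous parents of $j$ lie in $V_0$, and $\sigma_0$ is the parity of $\boldsymbol b$. Thus $x_j^0$ always follows $\mu_j$ in the first system and always follows $\mu'_j$ in the second, under the same renaming of coordinates.

**Step 3: The parity is hidden.** Define

$$
\Psi_k(b)=\phi_k(\boldsymbol x^{b}_{V_{k-1}},\boldsymbol x^0_{V_k})+\phi_k(\boldsymbol x^{1-b}_{V_{k-1}},\boldsymbol x^1_{V_k}).
$$

Flipping both $\sigma_{k-1}$ and $\sigma_k$ only exchanges the two summands. By (9), given the auxiliary variables, the two copies have density

$$
p_{\boldsymbol b}=e^{\phi(\boldsymbol x^0_{V_m})+\tilde\phi(\boldsymbol x^1_{V_m})}\prod_{k=1}^me^{\Psi_k(b_k)}.
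$$

Let $\bar p=2^{-m}\sum_{\boldsymbol b}p_{\boldsymbol b}$. The even and odd mixtures are

$$
p_\pm=2^{-m}\sum_{\boldsymbol b}\big(1\pm(-1)^{\sum_kb_k}\big)p_{\boldsymbol b}
=\bar p\Big(1\pm\prod_{k=1}^m\tau_k\Big),\qquad
\tau_k=\tanh\frac{\Psi_k(0)-\Psi_k(1)}2.
$$

Consequently,

$$
\operatorname{TV}(p_+,p_-)=\mathbb E_{\bar p}\prod_{k=1}^m|\tau_k|. \tag{10}
$$

Fix $\boldsymbol b$ and a time step, and iterate (4). Ancestors at depth $k$ lie within $k\omega$ positions. Lem. B.3, now indexed by position, applies to the copies running $a$, to those running $a'$, and to each of the $L$ auxiliary lags. With probability at least $1-(L+2)e^{-N}$, the absolute values of all these coordinates sum to at most $CN$.

Each $\Psi_k$ contains boundedly many terms, each coordinate enters boundedly many $\Psi_k$, and $N\le Cm$ for large $r$. On the event above, at least $m/2$ of the $\Psi_k$ therefore have all their arguments bounded by a constant. Compactness of $\Theta$ gives $|\tau_k|\le1-c$ for these indices. Averaging (10) over the auxiliary variables yields

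$$
\mathbb E\operatorname{TV}(p_+,p_-)\le(1-c)^{m/2}+(L+2)e^{-N}. \tag{11}
$$

**Step 4: Trajectories.** Given large $D$, take the largest $r$ with $3N\le D$ and pad with parentless variables. Then (11) is at most $e^{-cD}$. The auxiliary trajectory has the same law in both systems, and given that trajectory the time steps are independent. Subadditivity of total variation gives the bound $Te^{-cD}$.

No list can $(1,1,\varepsilon)$-recover the mechanism of $x_j^0$ in both systems, because these mechanisms are more than $2\varepsilon$ apart. The two success probabilities thus sum to at most $1+Te^{-cD}$. If both are at least $2/3$, then $T\ge e^{cD}/3$. $\blacksquare$

*Proof of Cor. 3.7:* Let $a$ be the chain $1\to2\to\dots\to N$ and $a'$ the reversed chain, both with weights $1/2$ and standard Gaussian noise. Expanding the squares gives

$$
\Lambda_a-\Lambda_{a'}=(x_N^2-x_1^2)/8.
$$

This involves only the endpoints. The middle variable $j$ has parent $j-1$ in $a$ and parent $j+1$ in $a'$, and the distance between these mechanisms is a positive constant. Hence the class is not local on the line.

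In the construction above, $V_0=\{j-1,j,j+1\}$. The first system contains the edge $x_{j-1}^0\to x_j^0$ at every step, and the second contains its reverse at every step. Their trajectory laws differ by at most $Te^{-cD}$ in total variation. $\blacksquare$
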